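\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nub}{\overline{\nu}}

\begin{document}
\title[Takeover under PoS]{Takeover under the Proof-of-Stake Protocol \\ -- Optimal Issuance against a Rate-Limited Buyer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well the issuance of new stakes can protect a Proof-of-Stake (PoS) blockchain from a participant who buys stakes. The model is a controlled P\'olya urn with an infinite horizon. In each round one winner, drawn in proportion to stake, receives a reward whose size the protocol chooses freely. The participant may then buy up to $\nub N^\kappa$ stakes, where $N$ is the supply and $0\le\kappa<1$. We show that the least possible probability that a share $\pi_0>0$ ever reaches a threshold $\theta>\pi_0$ is $\exp(-M_0w(\pi_0))$ up to a polynomial factor, as $M_0=N_0^{1-\kappa}/\nub\to\infty$. Here $w$ solves an explicit ordinary differential equation. The lower bound holds even for protocols that observe every trade, while the upper bound is achieved by a schedule fixed in advance. All fixed schedules that attain the exponent have the same scaling limit. For $\kappa=0$, the supply under our schedule grows like $t^2$ for every $\theta<1$. Against monopoly ($\theta=1$) it grows like $t^{\alpha+o(1)}$, with $\alpha=\log4/(\log4-1)\approx3.59$.
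\end{abstract}

\maketitle

\textit{Key words}: Proof of Stake (PoS) protocol, issuance, takeover, P\'olya urn, stochastic control, large deviations.

\section{Introduction}

A blockchain is a ledger kept by its own participants, and a consensus protocol decides which of them writes the next block. Under Proof of Work \cite{Nak} the choice is weighted by computing power. Under {\em Proof of Stake} (PoS) \cite{KN,Sal} it is weighted by holdings of the chain's own coins, called stakes, and the winner is paid in new stakes. A PoS chain is secure only while no single party holds too large a share, typically one third or one half. A party can reach such a share by winning rewards, which compound, or by buying stakes. The designer influences both routes through the {\em issuance}, that is, the size of the reward in each round.

The two routes have mostly been studied apart. Without trading, the shares form a time-dependent P\'olya urn \cite{Pem,Sid}. Ro\c{s}u and Saleh \cite{RS} show that large shares are then stable under suitable reward schemes, and Tang \cite{T22} shows that rewards growing too fast hand the whole system to one random participant. Fanti et al.\ \cite{Fan} solve a design problem without trading: for a given horizon and total reward, geometric rewards minimize the variance of the final share. In these models, the safest policy is to issue nothing.

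Tang and Yao \cite{TY} take up the second route. They replace the lottery by its mean, and let a participant buy at a bounded rate. When the supply grows like $t^\alpha$, a participant who always buys at full capacity reaches monopoly if $\alpha\le1$. If $\alpha>1$, this happens only above a threshold capacity \cite[Corollary 3.2]{TY}. They accordingly propose increasing rewards as a defense. In their model, faster issuance always lowers this buyer's share. See \cite{T23} for a survey, \cite{T26} for a mean field model in which faster issuance is numerically found to aid decentralization, and \cite{KLP} for monetary policy with other objectives.

The two lines of work thus give opposite advice. When both routes are open, how safe can a chain be made, and which issuance makes it so? We answer these questions for the urn with one winner per round, an infinite horizon, and no restriction on the size of rewards. Purchases are limited to $\nub N^\kappa$ per round, where $N$ is the current supply and $0\le\kappa<1$; the constraint in \cite{TY} corresponds to $\kappa=0$. We know of no earlier result that optimizes issuance against a buyer and the lottery together.

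Our main results are as follows. Let $\pi_0>0$ be the initial share, $\theta\in(\pi_0,1]$ the takeover threshold, and $M_0=N_0^{1-\kappa}/\nub$. We construct a function $w$ from a scalar differential equation (Lemma \ref{lem:w}), and prove that the optimal takeover probability $U$ satisfies
\[
c\,(1+V_0)^{-A}e^{-V_0}\le U\le e^{-V_0},\qquad V_0=M_0w(\pi_0)
\]
(Theorem \ref{thm:main}). The constants are uniform for $\pi_0$ bounded away from zero; for $\theta=1$ the upper bound requires $M_0$ not to be too small. The lower bound applies to every adaptive protocol, even one that knows the buyer's holding at all times. The upper bound is achieved by a schedule announced at time zero. Hence monitoring the buyer improves security by at most a polynomial factor.

We then describe this schedule. Its inflation rate is asymptotic to $\alpha/t$, where $\alpha$ depends only on $\kappa$ and on whether $\theta<1$ (Proposition \ref{prop:growth}). For $\kappa=0$,
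\[
\alpha=2\quad\mbox{if }\theta<1,\qquad \alpha=\frac{\log4}{\log4-1}\quad\mbox{if }\theta=1.
\]
As $M_0\to\infty$ with $\pi_0$ fixed, all deterministic schedules that attain the exponent follow one profile on the time scale $M_0$, and this profile grows with the same power $\alpha$ (Theorem \ref{thm:unique}). The bounds extend to many participants who all trade (Corollary \ref{cor:K}).

Our tools are classical: exponential supermartingales, the logarithmic transformation of control theory \cite{FS}, and the variational formula for relative entropy \cite{DE}. We also borrow from ruin theory \cite{GGS} the plan of finding a supermartingale for one simple policy and a submartingale for all policies, and from \cite{DW} the use of affine subsolutions. Large deviations for urns with a fixed reinforcement and no control are studied in \cite{Fra}.

\medskip
Section \ref{sc2} sets up the model. Section \ref{sc3} finds the optimal takeover probability, and Section \ref{sc4} studies the schedules that attain its exponent. Section \ref{sc5} treats many participants, and Section \ref{sc6} concludes.

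\section{Model Formulation}\label{sc2}

We use the following conventions.
\begin{itemize}[label={--},itemsep=3pt]
\item $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, and $f\sim g$ means $f/g\to1$.
\item $c$ and $C$ are positive constants that may change from line to line.
\item $\sigma(x):=x(1-x)$.
\item $\E_v$ is the expectation over a Bernoulli variable $\xi$ with mean $v$.
\end{itemize}

Rounds are indexed by $t=1,2,\ldots$. After round $t$, let $N_t$ be the supply, $X_t$ the holding of a given participant, and $\pi_t:=X_t/N_t$ the participant's share. Let $\F_t$ be the history up to then. In round $t$ the protocol sets a reward $R_t$. The lottery is drawn next, with $\xi_t=1$ if the participant wins and $\xi_t=0$ otherwise. Finally the participant buys $\nu_t$ stakes from the others, or sells if $\nu_t<0$. Thus
\begin{align}
&N_t=N_{t-1}+R_t,\qquad X_t=X_{t-1}+R_t\xi_t+\nu_t, \tag{C0}\\
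&R_t\ge0\mbox{ is $\F_{t-1}$-measurable},\qquad \PP(\xi_t=1\mid\F_{t-1})=\pi_{t-1}, \tag{C1}\\
&\nu_t\mbox{ is $\F_t$-measurable},\qquad 0\le X_t\le N_t, \tag{C2}\\
&\nu_t\le\nub N_t^\kappa. \tag{C3}
\end{align}
These are the urn dynamics with trading of \cite{RS,T23}, together with a capacity constraint as in \cite{TY}. The parameter $\kappa$ lets the capacity grow with the supply. A matching bound on sales would change none of our results.

A rule for choosing the rewards is called a {\em policy}. It may be randomized, by placing a random seed in $\F_0$. A deterministic sequence of rewards is called a {\em schedule}. The takeover time is $\T:=\inf\{t:\pi_t\ge\theta\}$, and the designer's problem is
\begin{equation}\label{eq:obj}
U:=\inf_R J(R),\qquad J(R):=\sup_\nu\PP(\T<\infty)\quad\mbox{subject to (C0)--(C3)}.
\end{equation}
No price or utility appears in \eqref{eq:obj}, because the designer guards against every feasible strategy. The following is assumed throughout.

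\begin{assump}\label{as}
$N_0>0$, $\nub>0$, $0\le\kappa<1$, and $0<\pi_0<\theta\le1$.
\end{assump}

It is convenient to work with
\[
k:=1-\kappa,\qquad M_t:=N_t^{k}/\nub,\qquad r_t:=R_t/N_t\in[0,1).
\]
So $M_t$ is the supply in units of one round's capacity, and $r_t$ is the inflation rate. Then
\begin{equation}\label{eq:dyn}
M_t=M_{t-1}(1-r_t)^{-k},\qquad \pi_t\le\pi_{t-1}+r_t(\xi_t-\pi_{t-1})+\frac1{M_t}.
\end{equation}
As in \cite{TY}, {\em hoarding} is the strategy of buying as much as possible in each round. It gives equality in \eqref{eq:dyn}, unless the right side exceeds $1$. In that case takeover has occurred anyway, so for a hoarder we take \eqref{eq:dyn} to be an equality up to and including $\T$.

\section{The Takeover Problem}\label{sc3}

Before solving \eqref{eq:obj}, we look at what goes wrong with the familiar schedules.

\subsection{Slow and fast issuance}

\begin{proposition}\label{prop:std}
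Let $R$ be a schedule.
\begin{itemize}
\item[(i)] If $\sum_t1/M_t=\infty$, then $J(R)=1$.
\item[(ii)] If $\theta<1$ and $\sum_tr_t^2=\infty$, then $J(R)\ge\pi_0$.
\item[(iii)] If $\theta<1$ and $N_T\ge N_0/(1-\theta)$, then $J(R)\ge\pi_0^T$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For a hoarder, $\pi_{t\wedge\T}-\sum_{j\le t\wedge\T}1/M_j$ is a martingale, and $\pi_{t\wedge\T}$ is bounded. Hence $\E\sum_{j\le\T}1/M_j<\infty$.

(ii) This is the standard urn argument (cf.\ \cite{Pem}). Without trading, $\pi_t$ is a martingale and $\E\sigma(\pi_t)=\sigma(\pi_0)\prod_{j\le t}(1-r_j^2)\to0$. So $\pi_t\to1$ with probability $\pi_0$.

(iii) It suffices to win the first $T$ rounds.
\end{proof}

Constant and decreasing rewards fall under (i), and geometric rewards under (ii). Now take $\kappa=0$, $\theta<1$, and the family $N_t=(N_0^{1/\alpha}+t)^\alpha$ of \cite{TY} with $\alpha>1$. Part (iii) gives $J\ge\exp(-CN_0^{1/\alpha})$ for large $N_0$, whereas we shall see that $\exp(-cN_0/\nub)$ is attainable. The proof of (i) also explains the restriction $\kappa<1$. For $\kappa\ge1$ the participant can buy a fixed share in each round, and takeover is certain under every policy.

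\subsection{The security exponent}

For $x\in(0,1)$, let
\[
H(v|x):=v\log\frac vx+(1-v)\log\frac{1-v}{1-x},\qquad L(v|x):=\partial_vH(v|x)=\log\frac{v(1-x)}{x(1-v)}.
\]
We use the following standard facts, for $x,u\in(0,1)$, $v\in[0,1]$ and any function $Y$ of $\xi$:
\begin{gather}
H(v|x)=H(u|x)+(v-u)L(u|x)+H(v|u), \label{eq:three}\\
2(v-u)^2\le H(v|u)\le(v-u)^2/\sigma(u), \label{eq:chi}\\
\log\E_xe^Y\ge\E_vY-H(v|x). \label{eq:gibbs}
\end{gather}

A formal calculation suggests the answer. Suppose that the value at the state $(M,x)$ is about $e^{-Mw(x)}$, and put $p=-w'$. To first order, one round changes $Mw(x)$ by $Mr(kw-p(\xi-x))-p$. Since \eqref{eq:gibbs} is an equality for the best $v$, dynamic programming leads to
\[
\sup_{Mr\ge0}\ \inf_v\ \big\{H(v|x)-p+Mr\,(kw-p(v-x))\big\}=0.
\]
At a saddle point the coefficient of $Mr$ vanishes, and so
\begin{equation}\label{eq:HJ}
-w'(x)=H\Big(x-\frac{kw(x)}{w'(x)}\,\Big|\,x\Big),\qquad w(\theta)=0.
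\end{equation}
This equation is degenerate at $\theta$. We construct the relevant solution through $u=x-kw/w'$, which is the participant's winning frequency along the likeliest path to takeover. Consider
\begin{equation}\label{eq:u}
u'(x)=\Phi(x,u(x)),\qquad \Phi(x,v):=\frac{(v-x)^2/\sigma(x)+\kappa H(v|x)}{(v-x)L(v|x)+H(v|x)}.
\end{equation}
Given $u$, define the following functions of $x$:
\begin{equation}\label{eq:defs}
\begin{gathered}
\delta:=\theta-x,\qquad d:=u-x,\qquad p:=H(u|x),\qquad \lambda:=L(u|x),\\
w:=\frac{d\,p}{k},\qquad h:=\frac d\sigma-\kappa\lambda.
\end{gathered}
\end{equation}
Also put $\rho_0:=(1+\kappa)/2$, $\lambda_0:=-\log\rho_0$, and $q(\rho):=1-\rho+\rho\log\rho$.

\begin{lemma}\label{lem:w}
Equation \eqref{eq:u} has a unique solution on $(0,\theta)$ that extends analytically across $\theta$ with $u(\theta)=\theta$, and with $u'(1)=\rho_0$ if $\theta=1$. It satisfies $x<u(x)<\theta$, and the following hold.
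\begin{itemize}[itemsep=3pt]
\item[(i)] The functions $d,p,\lambda,w$ are analytic at $\theta$. As $x\uparrow\theta$,
\[
\begin{array}{lllll}
d\sim\dfrac{k\delta}3, & \lambda\sim\dfrac d{\sigma}, & p\sim\dfrac{d^2}{2\sigma}, & w\sim\dfrac{k^2\delta^3}{54\,\sigma(\theta)} & \mbox{if }\theta<1,\\[10pt]
d\sim\dfrac{k\delta}2, & \lambda\to\lambda_0, & p\sim q(\rho_0)\delta, & w\sim\dfrac{q(\rho_0)\delta^2}2 & \mbox{if }\theta=1.
\end{array}
\]
\item[(ii)] On $(0,\theta)$ we have $w'=-p$, $h>0$, and $p'=-ph/(\lambda d+p)$. Thus $w$ is a positive, decreasing, convex solution of \eqref{eq:HJ}, and $w\le p\delta$.
\item[(iii)] For $b\in(0,\theta)$ there is $C$ such that, for $x\in[b,\theta)$ and $|y-x|\le b\delta/2$,
\begin{gather*}
p+\lambda\le C,\qquad 1-x\le C(1-u),\qquad (1-u)\lambda^2\le Cp,\\
w''(y)\le Cp(x)^2/w(x),\qquad \lambda-d/\sigma\ge-Cp.
\end{gather*}
Moreover, $\lambda-d/\sigma\le Cp$ if $\theta<1$, and $\lambda-d/\sigma\ge0$ if $x\ge1/2$.
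\end{itemize}
\end{lemma}

\begin{proof}
The numerator and the denominator of $\Phi$ are each $(v-x)^2$ times a positive analytic function. So $\Phi$ is positive and analytic on $(0,1)^2$, with $\Phi(x,x)=(2+\kappa)/3<1$. This gives the solution near $\theta$ when $\theta<1$.

When $\theta=1$, write $x=1-z$ and $u=1-z\rho(z)$. Then \eqref{eq:u} reads
\[
z\rho'=\Psi(z,\rho):=\Phi(1-z,1-z\rho)-\rho.
\]
Cancelling a factor $z$ in $\Phi$ shows that $\Psi$ is analytic near $(0,\rho_0)$, and that
\[
\Psi(0,\rho)=\frac{(1+\kappa-2\rho)\,q(\rho)}{q(\rho)-(1-\rho)\log\rho}.
\]
Hence $\Psi(0,\rho_0)=0$ and $\partial_\rho\Psi(0,\rho_0)<0$. The Briot--Bouquet theorem \cite[Section 11.1]{Hil} states that, for an analytic $\Psi$ vanishing at $(0,\rho_0)$, there is a unique analytic solution with $\rho(0)=\rho_0$ provided $\partial_\rho\Psi(0,\rho_0)$ is not a positive integer. This gives the solution near $1$.

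In both cases $x<u(x)<\theta$ just to the left of $\theta$. Continue the solution leftward. It stays below $\theta$ because $\Phi>0$. At a largest zero of $u-x$ in $(0,\theta)$ we would have $u'\ge1$, contrary to $\Phi(x,x)<1$. So the solution exists on $(0,\theta)$ with $x<u<\theta$.

(i) For $\theta<1$ this follows from $u'(\theta)=1-k/3$ and Taylor's formula. For $\theta=1$, use $p=u\log(u/x)+z\rho\log\rho$ and $\lambda=\log(u/(x\rho))$.

(ii) Equation \eqref{eq:u} says that $u'=\kappa+dh/(\lambda d+p)$. Since $\partial_xH(u|x)=-d/\sigma$,
\[
p'=\lambda u'-\frac d\sigma=-\frac{ph}{\lambda d+p},\qquad kw'=(u'-1)p+d\,p'=-kp.
\]
Next, $h>0$ near $\theta$. Indeed, $h\sim kd/\sigma$ if $\theta<1$. If $\theta=1$, then $h\to k/2-\kappa\lambda_0$, which is positive because $\lambda_0<k/(2\rho_0)$ and $\kappa<\rho_0$. At any zero of $h$ we have $u'=\kappa$. Using $\sigma(u)=\sigma+d\sigma'-d^2$, we get there
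\[
h'=\frac{2\kappa-1}\sigma-\frac{d\sigma'}{\sigma^2}-\frac{\kappa^2}{\sigma(u)}
=-\frac{(\sigma(u)-\kappa\sigma)^2}{\sigma^2\,\sigma(u)}-\frac{d^2}{\sigma^2}<0.
\]
This is impossible at a largest zero, so $h>0$ on $(0,\theta)$.

(iii) By continuity it suffices to check the bounds near $\theta$. The first three follow from (i). If $j\in\{2,3\}$ is the order of the zero of $w$ at $\theta$, then $w''(y)$ and $p^2/w$ are both of order $\delta^{j-2}$. The remaining claims follow from (i) and
\[
\lambda-\frac d\sigma=\int_x^u\Big(\frac1{\sigma(v)}-\frac1{\sigma(x)}\Big)\,dv. \qedhere
\]
\end{proof}

Set $w=0$ on $[\theta,\infty)$, and write $V_t:=M_tw(\pi_t)$.

\subsection{Main theorem and proof}

Our schedule is built along a deterministic sequence of reference shares $\pi_0=a_0<a_1<\cdots<\theta$. Given $M_{t-1}$ and $a_{t-1}$, choose any $r_t\in(0,1)$ and $a_t\in(a_{t-1},\theta)$ such that, with $M_t=M_{t-1}(1-r_t)^{-k}$,
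\begin{equation}\label{eq:sched}
M_tr_t\,p(a_t)=\lambda(a_t),\qquad M_tp(a_t)-M_{t-1}p(a_{t-1})=\lambda(a_t)-\frac{d(a_t)}{\sigma(a_t)}.
\end{equation}
Denote the resulting schedule by $R^*$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as} hold, and let $V_0=M_0w(\pi_0)$.
\begin{itemize}[itemsep=3pt]
\item[(i)] If $\theta=1$, assume that $M_0\,p(\pi_0\vee\frac12)\ge1$. Then \eqref{eq:sched} is solvable for all $t$, and
\[
J(R^*)\le e^{-V_0}.
\]
Under $R^*$, the same bound holds for any initial share below $\pi_0$.
\item[(ii)] For $b\in(0,\theta)$ there are $c,A>0$, depending only on $(b,\theta,\kappa)$, with the following property. If $\pi_0\ge b$, then under every policy a hoarder achieves
\[
\PP(\T<\infty)\ge c\,(1+V_0)^{-A}e^{-V_0}.
\]
\end{itemize}
In particular, $\log U=-M_0w(\pi_0)+O(\log M_0)$ as $M_0\to\infty$ with $\pi_0$ fixed.
\end{theorem}

We make two comments before the proof. First, the bounds are uniform as $\pi_0$ approaches $\theta$, so they locate the boundary of the defensible region. Let $\pi_0\ge b$ vary with $M_0$. For $\theta<1$, we have $U\to0$ if and only if $M_0(\theta-\pi_0)^3\to\infty$. For $\theta=1$ the condition is $M_0(1-\pi_0)^2\to\infty$. When $\kappa=0$ and $\pi_0\uparrow\theta$, the exponents in these two cases are
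\[
V_0\sim\frac{N_0}{\nub}\cdot\frac{(\theta-\pi_0)^3}{54\,\theta(1-\theta)}
\qquad\mbox{and}\qquad
V_0\sim\frac{N_0}{\nub}\cdot\frac{1-\log2}4\,(1-\pi_0)^2.
\]

Second, a real protocol cannot tell which accounts belong to the buyer. The theorem shows that this ignorance costs nothing in the exponent. The reason is the convexity of $w$, which lets us replace $w$ by a tangent line that moves deterministically.

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
We first solve \eqref{eq:sched}. Write $y_t:=M_tp(a_t)$. For a trial value $a\in[a_{t-1},\theta)$ of $a_t$, the first equation determines $r_t$ and $M_t$ continuously, because $r(1-r)^{-k}$ increases from $0$ to $\infty$. The second equation becomes $f(a)=y_{t-1}$, where
\[
f(a):=M_t(1-r_t)p(a)+d(a)/\sigma(a).
\]
Since $1-r\le(1-r)^k\le1-kr$, we have
\begin{equation}\label{eq:bern}
M_t(1-r_t)\le M_{t-1}\le M_t(1-kr_t),
\end{equation}
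and therefore
\begin{equation}\label{eq:f}
M_{t-1}p(a)+h(a)\le f(a)\le M_{t-1}p(a)+d(a)/\sigma(a).
\end{equation}
So $f(a_{t-1})>y_{t-1}$. As $a\uparrow\theta$, the right side of \eqref{eq:f} tends to $0$ if $\theta<1$, and to $k/2$ if $\theta=1$. A root thus exists if $\theta<1$, or if $\theta=1$ and $y_{t-1}\ge1$. In the latter case $y_0\ge1$ by assumption, and the bound persists: $y_t\ge M_0p(1/2)\ge1$ if $a_t\le1/2$, and $y_t\ge y_{t-1}$ otherwise, by Lemma \ref{lem:w} (iii).

Let $\ell_t(x):=w(a_t)-p(a_t)(x-a_t)$ be the tangent to $w$ at $a_t$. We claim that $Z_t:=\exp(-M_t\ell_t(\pi_t))$ is a supermartingale under every trading strategy. As $\ell_t$ is decreasing, \eqref{eq:dyn} gives $\E[Z_t\mid\F_{t-1}]\le e^{-G(\pi_{t-1})}$, where
\begin{align*}
G(x)&:=-\log\E_x\exp\big(-M_t\ell_t(x+r_t(\xi-x)+1/M_t)\big)\\
&\phantom{:}=M_t\ell_t(x)-p+\lambda x-\log(1-x+xe^\lambda).
\end{align*}
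Here and in the next display, $u,d,p,\lambda,\sigma,w$ without an argument are evaluated at $a_t$. The function $G$ is convex on $[0,1]$. At $x=a_t$, the function $\log(1-x+xe^\lambda)$ has value $\lambda u-p$ and derivative $d/\sigma$. By \eqref{eq:sched}, \eqref{eq:bern} and the convexity of $w$,
\begin{align*}
G(a_t)&=M_tw-\lambda d=M_t(1-kr_t)w\ge M_{t-1}w\ge M_{t-1}\ell_{t-1}(a_t),\\
G'(a_t)&=-M_tp+\lambda-d/\sigma=-M_{t-1}p(a_{t-1}).
\end{align*}
So the tangent to $G$ at $a_t$ is parallel to $M_{t-1}\ell_{t-1}$ and lies above it. Hence $G\ge M_{t-1}\ell_{t-1}$ on $[0,1]$, which proves the claim.

Finally, $\ell_t(\theta)\le w(\theta)=0$, so $Z_\T\ge1$ on $\{\T<\infty\}$. Optional stopping gives $\PP(\T<\infty)\le Z_0$, and $Z_0\le e^{-V_0}$ for every initial share at most $a_0$.
\end{proof}

For part (ii) we must handle rewards of every size. We begin with one round of hoarding from a state $(M,x)$, with $x\in[b,\theta)$ and inflation rate $r\in[0,1)$. Write
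\begin{gather*}
M_+=M(1-r)^{-k},\qquad x_+=x+r(\xi-x)+1/M_+,\\
V=Mw(x),\qquad V_+=M_+w(x_+),\qquad s=M_+r\,p(x).
\end{gather*}
Note that $s$ increases continuously from $0$ to $\infty$ with $r$. The functions in \eqref{eq:defs} are now evaluated at $x$, and in the next two lemmas the constants depend only on $(b,\theta,\kappa)$.

\begin{lemma}\label{lem:step}
On $\{\xi=1\}$, $V_+$ is nonincreasing in $r$. There are constants $C_1$, $B\ge2C_1+2$ and $V_*$ such that, if $V\ge V_*$ and $s\le V/B$, then for all $v\in[x,1]$,
\begin{equation}\label{eq:step}
\E_v[V_+-V]\le-p-s(v-u)+\frac{C_1}V\big((1-u)s^2+p\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $1-r=e^{-z}$. On $\{\xi=1\}$ we have $\partial_zM_+=kM_+$ and $\partial_zx_+=1-x_++\kappa/M_+$. So wherever $V_+>0$,
\[
\partial_zV_+=M_+\,p(x_+)\big(u(x_+)-1-\kappa/M_+\big)\le0.
\]
Since $V_+$ is continuous and nonnegative, the first claim follows.

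If $s\le V/B$, then $r\le w/(Bp)\le\delta/B$, and $1/M_+\le w/V\le p\delta/V$. Thus $r\le1/2$ and $|x_+-x|\le b\delta/2$ for all large $B$ and $V_*$. We have $M_+p\,(x_+-x)=s(\xi-x)+p$ and $M_+w\ge V$. Taylor's formula and Lemma \ref{lem:w} (iii) then give
\[
V_+\le M_+w-s(\xi-x)-p+\frac CV\big(s(\xi-x)+p\big)^2.
\]
Also, since $kM_+wr=sd$,
\[
M_+w-V=M_+w\big(1-(1-r)^k\big)\le kM_+w(r+r^2)\le sd+\frac{s^2d^2}{kV}.
\]
Add these bounds, and use $p^2\le Cp$ and $\E_v(\xi-x)^2+d^2\le3(1-x)\le C(1-u)$. This yields \eqref{eq:step} with $C_1$ independent of $B$, so we may take $B\ge2C_1+2$.
\end{proof}

The last term in \eqref{eq:step} can be absorbed by a power of $V$.

\begin{lemma}\label{lem:sub}
There are constants $A$ and $V_*$ such that $F(V):=(1+V)^{-A}e^{-V}$ satisfies $\E_xF(V_+)\ge F(V)$ for all $V\ge V_*$ and all $r\in[0,1)$.
\end{lemma}

\begin{proof}
Enlarge $V_*$ so that $V_*\ge2C_1\vee(B^2/b)$. We claim that for each $r$ there is $v$ with
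\begin{equation}\label{eq:two}
\E_v[V_+-V]\le-\frac p2,\qquad H(v|x)+\E_v[V_+-V]\le\frac{C_2\,p}V.
\end{equation}
If $s\le V/B$, take $v=u+(1-u)Bs/V\in[u,1]$. By \eqref{eq:step},
\[
\E_v[V_+-V]\le-p-\frac{2(1-u)s^2}V+\frac{C_1p}V.
\]
By \eqref{eq:three}, \eqref{eq:chi} and $\lambda Bs\le s^2+B^2\lambda^2/4$,
\[
H(v|x)\le p+(1-u)\Big(\frac{\lambda Bs}V+\frac{B^2s^2}{bV^2}\Big)\le p+\frac{2(1-u)s^2}V+\frac{B^2(1-u)\lambda^2}{4V}.
\]
As $(1-u)\lambda^2\le Cp$, we obtain \eqref{eq:two}. At $s=V/B$ our choice is $v=1$. By the monotonicity in Lemma \ref{lem:step}, $v=1$ then satisfies \eqref{eq:two} for all larger $s$.

Take $A=4C_2$. By \eqref{eq:gibbs}, the convexity of $\log F$, and $V\ge1$,
\[
\log\frac{\E_xF(V_+)}{F(V)}\ge-H(v|x)-\Big(1+\frac A{1+V}\Big)\E_v[V_+-V]\ge-\frac{C_2p}V+\frac{Ap}{4V}=0. \qedhere
\]
\end{proof}

It remains to show that no policy can rescue the chain once $V$ is bounded.

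\begin{lemma}\label{lem:finish}
For $b\in(0,\theta)$ and $\overline V<\infty$ there is $c>0$ such that, if $\pi_0\ge b$ and $V_0\le\overline V$, then a hoarder achieves $\PP(\T<\infty)\ge c$ under every policy.
\end{lemma}

\begin{proof}
A win raises the share, and gives $M_+(1-x_+)\le M(1-x)-1$. So $\lceil M_0(1-\pi_0)\rceil$ successive wins force a takeover, and
\[
\PP(\T<\infty)\ge\pi_0^{M_0(1-\pi_0)+1}\ge b\exp\big(-M_0(1-\pi_0)^2/b\big).
\]
If $\theta=1$, then $M_0(1-\pi_0)^2\le C\overline V$ by Lemma \ref{lem:w} (i), and we are done.

Let $\theta<1$, and put $Y_t:=M_t^{1/3}(\theta-\pi_t)$. By Lemma \ref{lem:w} (i), $Y_0\le D-1$ for a constant $D\ge2$. The bound above covers bounded $M_0$, so assume $M_0\ge(2D/\theta)^3$. Let $S$ be the first exit time of $Y$ from $(0,D)$. Before $S$, the share lies in $[\theta/2,\theta]$. For $x$ in this interval and $z\ge0$,
\[
\log\E_xe^{z(\xi-x)}\ge c_0(z^2\wedge z)
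\]
for some $c_0>0$. Indeed, the left side is convex in $z$, vanishes with its derivative at $0$, and has second derivative bounded below by a positive constant on $[0,1]$.

Consider a round that starts before $S$. With $g:=M_+^{-1/3}\le1/4$ and $\zeta:=r/g$,
\[
Y_+=(1-r)^{-k/3}Y-g^2-\zeta(\xi-x).
\]
Let $\zeta_0:=\frac12\wedge(c_0/D^2)$ and $\varphi(y):=\exp(-\beta(y\vee(-1)))$, where $\beta\ge1\vee(D^2/c_0)$ is large enough that $\theta e^{\beta(1-\theta)\zeta_0}\ge4$.

{\bf Case 1}: $\zeta\le\zeta_0$. Then $Y_+\ge-1$ and $(1-r)^{-k/3}\le1+r$, so
\[
Y_+-Y\le D\zeta g-g^2-\zeta(\xi-x)\le\tfrac12D^2\zeta^2-\tfrac12g^2-\zeta(\xi-x).
\]
Since $c_0(\beta^2\zeta^2\wedge\beta\zeta)\ge\beta D^2\zeta^2$, we get $\E_x\varphi(Y_+)\ge e^{(\zeta^2+g^2)/2}\varphi(Y)$.

{\bf Case 2}: $\zeta>\zeta_0$. On $\{\xi=1\}$,
\[
Y_+\le M_+^{1/3}\big((1-r)(\theta-x)-r(1-\theta)\big)\le Y-(1-\theta)\zeta_0.
\]
Hence $\E_x\varphi(Y_+)\ge2\varphi(Y)$.

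Thus $\varphi(Y_{t\wedge S})$ is a bounded submartingale, and its compensator is almost surely finite. On $\{S=\infty\}$ we have $\varphi(Y_t)\ge e^{-\beta D}$ for all $t$. So, almost surely on this event, Case 2 occurs finitely often and $\sum_t(\zeta_t^2+g_t^2)<\infty$. But then $\sum_tr_t=\sum_t\zeta_tg_t<\infty$, so $M_t$ is bounded, which contradicts $\sum_tg_t^2<\infty$. Therefore $S<\infty$ almost surely, and optional stopping gives
\[
e^{-\beta(D-1)}\le e^\beta\,\PP(Y_S\le0)+e^{-\beta D}.
\]
Since $Y_S\le0$ means takeover, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
Apply Lemmas \ref{lem:sub} and \ref{lem:finish} with $b/2$ in place of $b$. Let $\gamma:=w(b/2)/w(b)>1$, and enlarge $V_*$ so that $e^{-(\gamma-1)V_*}\le1/2$. If $V_0<V_*$, Lemma \ref{lem:finish} gives the result. Otherwise let
\[
S:=\inf\{t:V_t<V_*\mbox{ or }\pi_t<b/2\}\le\T.
\]
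By Lemma \ref{lem:sub}, $F(V_{t\wedge S})$ is a submartingale with values in $[0,1]$.

On $\{S=\infty\}$ there is no takeover, so $\PP(\T<\infty\mid\F_t)\to0$ almost surely by L\'evy's zero-one law. Lemma \ref{lem:finish}, applied with every integer $\overline V$, then forces $V_t\to\infty$, so $F(V_t)\to0$. On $\{S<\infty,\ \pi_S<b/2\}$ we have $V_S\ge M_0w(b/2)\ge\gamma V_0$, so $F(V_S)\le F(V_0)/2$. By bounded convergence,
\[
F(V_0)\le\tfrac12F(V_0)+\PP(S<\infty,\ \pi_S\ge b/2,\ V_S<V_*).
\]
On the last event, either takeover has occurred, or it follows with conditional probability at least $c$ by Lemma \ref{lem:finish}. Taking $c\le1$, we conclude that $\PP(\T<\infty)\ge cF(V_0)/2$.
\end{proof}

\section{The Optimal Schedule}\label{sc4}

\subsection{The rate of inflation}

Let $\omega:=p/\lambda$. By Lemma \ref{lem:w} (i), $\omega$ is analytic at $\theta$ and has a simple zero there. The first equation in \eqref{eq:sched} says that the reward in round $t$ is $1/\omega(a_t)$ times the trading capacity. Define
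\begin{equation}\label{eq:alpha}
\alpha:=\frac2k\quad\mbox{if }\theta<1,\qquad \alpha:=\frac{\lambda_0}{\lambda_0-k/2}\quad\mbox{if }\theta=1.
\end{equation}
Note that $\lambda_0=-\log(1-k/2)>k/2$.

\begin{proposition}\label{prop:growth}
Under the assumptions of Theorem \ref{thm:main} (i), the schedule $R^*$ satisfies $t\,r_t\to\alpha$ as $t\to\infty$. Hence $N_t=t^{\alpha+o(1)}$. If $\theta<1$, then $N_t/t^\alpha$ has a finite positive limit.
\end{proposition}

\begin{proof}
By \eqref{eq:sched} and \eqref{eq:bern},
\begin{equation}\label{eq:incr}
k/\omega(a_t)\le M_t-M_{t-1}\le1/\omega(a_t).
\end{equation}
Suppose that $\lim a_t<\theta$. Then $M_t=O(t)$, and \eqref{eq:f} gives $p(a_{t-1})-p(a_t)\ge h(a_t)/M_{t-1}\ge c/t$. This is impossible, since $p\ge0$. So $a_t\to\theta$, and $M_t/t\to\infty$ by \eqref{eq:incr}. Recall that $y_t=M_tp(a_t)$.

{\bf Case 1}: $\theta=1$. By \eqref{eq:sched}, $y_t-y_{t-1}\to\lambda_0-k/2$. Hence $r_t=\lambda(a_t)/y_t\sim\alpha/t$.

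{\bf Case 2}: $\theta<1$. By Lemma \ref{lem:w} (iii), $|y_t-y_{t-1}|\le Cy_t/M_t$, so $y_t=t^{o(1)}$. By Lemma \ref{lem:w} (i),
\[
\frac1{\omega(a_t)}\sim\Big(\frac{2M_t}{\sigma(\theta)\,y_t}\Big)^{1/2},
\]
which eventually exceeds $t^{1/3}$. Then \eqref{eq:incr} gives $\sum_t1/M_t<\infty$, so $y_t$ has a finite positive limit. It follows that $r_t\sqrt{M_t}\to c_1$ for some $c_1>0$, and
\[
\sqrt{M_t}-\sqrt{M_{t-1}}=\sqrt{M_t}\,\big(1-(1-r_t)^{k/2}\big)\to kc_1/2.
\]
Thus $\sqrt{M_t}\sim kc_1t/2$, and both claims follow.
\end{proof}

For $\kappa=0$ and any $\theta<1$, the reward therefore grows asymptotically linearly in time, or like the square root of the supply.

\subsection{Uniqueness}

We now show that the shape of $R^*$ is forced. Consider the system
\begin{equation}\label{eq:ode}
m'(\tau)=\frac k{\omega(a)},\qquad a'(\tau)=\frac1m\Big(1+\frac{d(a)}{\omega(a)}\Big),\qquad m(0)=1,\quad a(0)=\pi_0,
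\end{equation}
and let $n(\tau):=m(\tau)^{1/k}$.

\begin{theorem}\label{thm:unique}
Fix $\kappa$, $\theta$ and $\pi_0$ as in Assumption \ref{as}.
\begin{itemize}[itemsep=3pt]
\item[(i)] The solution of \eqref{eq:ode} exists for all $\tau\ge0$ with $a(\tau)<\theta$, and $\tau n'(\tau)/n(\tau)\to\alpha$ as $\tau\to\infty$.
\item[(ii)] Take a sequence of problems with $M_0\to\infty$, and deterministic schedules $R$ with $\log J(R)\le-M_0w(\pi_0)+o(M_0)$. Then
\[
N_{\lfloor\tau M_0\rfloor}/N_0\to n(\tau),\quad\mbox{locally uniformly in }\tau\ge0.
\]
\end{itemize}
\end{theorem}

Part (ii) applies in particular to $R^*$. It concerns times of order $M_0$, and does not prescribe the tail of an individual schedule beyond that scale.

\begin{proof}
(i) Let $y=mp(a)$. By Lemma \ref{lem:w}, $y'=k\lambda-h=\lambda-d/\sigma\ge-Cy$. Also $m'/m=k\lambda/y$. On bounded time intervals, $y$ is therefore bounded away from zero and $m$ is bounded. So $p(a)=y/m$ stays away from zero, and the solution is global with $a<\theta$.

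If $a$ had a limit below $\theta$, then $m$ would grow linearly and $a'\ge1/m$ would not be integrable. Hence $a\to\theta$. Write $\omega\sim\omega_1\delta$ and $d\sim d_1\delta$ near $\theta$. Since $n/n'=m\,\omega(a)$,
\begin{equation}\label{eq:nn}
(n/n')'=k+\omega'(a)\Big(1+\frac{d(a)}{\omega(a)}\Big)=k-\omega_1-d_1+O(\theta-a).
\end{equation}
By Lemma \ref{lem:w} (i), $(\omega_1,d_1)$ equals $(k/6,\,k/3)$ if $\theta<1$, and $(k/(2\lambda_0)-\rho_0,\,k/2)$ if $\theta=1$. In both cases $k-\omega_1-d_1=1/\alpha$, which proves (i).

(ii) Fix $\tau_0>0$ and $\theta_1\in(a(\tau_0),\theta)$, and put $I:=[\pi_0/2,\theta_1]$. Let the participant hoard, and let
\[
S:=\inf\{t:\pi_t\notin I\}\wedge\lfloor\tau_0M_0\rfloor.
\]
For a round $t\le S$ we use the notation of Lemma \ref{lem:step}, with $x=\pi_{t-1}\in I$. Then $V\ge cM_0$, and $p$, $\lambda$ and $1-u$ lie between positive constants. For a large constant $s_0\ge1+\max_I\lambda$, define
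\[
v:=\frac{xe^s}{1-x+xe^s}\ \mbox{ if }s\le s_0,\qquad v:=1\ \mbox{ if }s>s_0,
\]
and let $\Gamma:=-H(v|x)-\E_v[V_+-V]$. In both cases $|v-u|\le|s-\lambda|$.

Let $M_0$ be large. If $s\le s_0$, then $s=L(v|x)$, and \eqref{eq:step}, \eqref{eq:three} and \eqref{eq:chi} give
\[
\Gamma\ge H(u|v)-C/M_0\ge c(s-\lambda)^2-C/M_0.
\]
If $s>s_0$, the two parts of Lemma \ref{lem:step} give
\[
\Gamma\ge\tfrac12(1-u)\big(s\wedge(V/B)\big)+\log x\ge c\,(s\wedge M_0).
\]
So in every round $t\le S$,
\begin{equation}\label{eq:gain}
\Gamma_t\ge c\,\psi\big(s_t-\lambda(\pi_{t-1})\big)-C/M_0,\qquad \psi(z):=z^2\wedge|z|\wedge M_0.
\end{equation}

Let $\Q$ be the law under which $\xi_t$ has conditional mean $v_t$ for $t\le S$. Under $\Q$ a round can be lost only if $s\le s_0$, and then $r=O(1/M_0)$. Hence $\pi_S\ge\pi_0/4$, $\Q$-almost surely. Theorem \ref{thm:main} (ii), applied at time $S$ with $b=\pi_0/4$, gives $J(R)\ge c\,\E[F(V_S);\,\pi_S\ge\pi_0/4]$. Changing measure and using Jensen's inequality,
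\begin{align*}
\log J(R)&\ge\log c+\E_\Q\Big[\log F(V_S)-\sum_{t\le S}H(v_t|\pi_{t-1})\Big]\\
&=\log c-V_0+\E_\Q\sum_{t\le S}\Gamma_t-A\,\E_\Q\log(1+V_S).
\end{align*}
By \eqref{eq:gain} and $H\ge0$, we have $\E_\Q V_S\le V_0+C$, so the last term is $O(\log M_0)$. The hypothesis and \eqref{eq:gain} now give $\E_\Q\sum_{t\le S}\psi(s_t-\lambda(\pi_{t-1}))=o(M_0)$. With $\Q$-probability tending to one, no term reaches the cap $M_0$. Applying the Cauchy--Schwarz inequality to the terms below $1$, we obtain, in $\Q$-probability,
\begin{equation}\label{eq:close}
\frac1{M_0}\sum_{t\le S}|s_t-\lambda(\pi_{t-1})|\to0,\qquad\mbox{and hence}\qquad\max_{t\le S}r_t\to0.
\end{equation}

The increments of $W_t:=(M_t/M_0,\pi_t)$ are
\[
\Big(\frac{kM_tr_t(1+O(r_t))}{M_0},\ \frac{1+M_tr_t(\xi_t-\pi_{t-1})}{M_t}\Big),\qquad\mbox{where }M_tr_t=\frac{s_t}{p(\pi_{t-1})}.
\]
We make the following replacements in turn. Each changes the partial sums by $o(1)$ in $\Q$-probability, uniformly up to $S$.
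\begin{itemize}[label={--},itemsep=2pt]
\item Replace $M_tr_t$ by $1/\omega(\pi_{t-1})$, and drop $O(r_t)$. This uses \eqref{eq:close}.
\item Replace the denominator $M_t$ by $M_{t-1}$. The errors are bounded by a telescoping sum of size $O(1/M_0)$.
\item Replace $\xi_t$ by $v_t$. The errors form a $\Q$-martingale of variance $O(1/M_0)$, and Doob's inequality applies.
\item Replace $v_t$ by $u(\pi_{t-1})$. This uses \eqref{eq:close} again.
\end{itemize}
What remains is the Euler scheme for \eqref{eq:ode} with step $1/M_0$. The vector field is bounded and Lipschitz on $[1,\infty)\times I$. By Gronwall's inequality,
\[
\max_{t\le S}\big|W_t-(m,a)(t/M_0)\big|\to0\quad\mbox{in $\Q$-probability}.
\]
Since $a([0,\tau_0])$ lies in the interior of $I$, it follows that $\Q(S=\lfloor\tau_0M_0\rfloor)\to1$. The sequence $M_t$ is deterministic and $N_t/N_0=(M_t/M_0)^{1/k}$, so (ii) follows.
\end{proof}

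Integrating \eqref{eq:nn} gives $n/n'=\omega(\pi_0)+\tau\big(1/\alpha+O(\theta-\pi_0)\big)$ as $\pi_0\uparrow\theta$, uniformly in $\tau$. Without the error term, the solution would be $\big(1+\tau/(\alpha\,\omega(\pi_0))\big)^\alpha$. So near the threshold, the optimal inflation rate is asymptotically that of the polynomial family of \cite{TY}, with the power \eqref{eq:alpha} and a clock set by the buyer's capacity.

\section{Extension: Many Participants}\label{sc5}

Now let $K\ge2$ participants hold the whole supply. In each round one of them wins, with probability equal to their share. The trades sum to zero, and each participant obeys (C2) and (C3). The strategies may depend on prices and on one another in any adapted way. Let $\pi_0<\theta$ be the largest initial share, and let $\mathcal E$ be the event that some participant's share ever reaches $\theta$.

\begin{corollary}\label{cor:K}
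Let the assumptions of both parts of Theorem \ref{thm:main} hold.
\begin{itemize}[itemsep=3pt]
\item[(i)] Under $R^*$, every feasible profile of strategies has $\PP(\mathcal E)\le Ke^{-V_0}$.
\item[(ii)] Under every policy, some feasible profile has $\PP(\mathcal E)\ge c\,(1+V_0)^{-A}e^{-V_0}$.
\end{itemize}
So for fixed $\pi_0$ and $\log K=o(M_0)$, the optimal exponent is again $w(\pi_0)$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:main} (i) uses only (C0)--(C3), so it applies to each participant in the joint filtration. A union bound gives (i). For (ii), let the largest participant hoard, and let the others sell to that participant in proportion to their holdings.
\end{proof}

Because $R^*$ ignores the state, one schedule guards against all participants at once. In particular, (i) holds at every equilibrium of every trading game whose trades obey (C2) and (C3), whatever the prices and utilities. We do not claim that the profile in (ii) is an equilibrium. If the protocol caps the {\em total} volume transferred per round at $\nub N_t^\kappa$, then (C3) also holds for the combined purchases of any fixed coalition. Theorem \ref{thm:main} (i) then covers each such coalition with initial share at most $\pi_0$, however its stakes are split among accounts.

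\section{Conclusion}\label{sc6}

Issuance dilutes a rate-limited buyer, but it also gives that buyer a chance to get ahead in the lottery. For the PoS urn with one winner per round, we have found the best balance between these effects. The least takeover probability is $e^{-M_0w(\pi_0)}$ up to a polynomial factor, a fixed schedule attains the exponent, and the scaling limit of such schedules is unique.

Our objective puts no cost on inflation. Restrictions on issuance leave the lower bound valid, but they may rule out $R^*$, and we have not found the exact exponent under an inflation budget or a finite horizon. Nor does the model cover protocols that pay part of the reward to all holders without a lottery. It also remains open how much smaller the risk becomes when the buyer has limited funds and pays an equilibrium price.

\end{document}
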